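# Exhaustive summaries for nonlinear reaction–diffusion models driven from rest in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exhaustive summary is a list of functions of the parameters that agree at two parameter points exactly when the two models have the same input–output behavior. Ran and Hu asked how such summaries can be obtained for partial differential equation models. We answer this question for analytic, input-affine reaction–diffusion models in space dimension at least two, with any number of hidden species. Every species must diffuse, and the model starts at a homogeneous equilibrium. It receives arbitrary small inputs on one open set and is observed on another. First, two models with $n$ and $n'$ species are indistinguishable if and only if certain explicit rational functions, indexed by forests of height at most $n+n'$, coincide. No genericity or minimality is assumed, and the statement is false in dimension one. Second, when all species of a model share one diffusivity, its minimal realization is unique up to a linear change of species. Third, for rational kinetics and outputs we construct a finite exhaustive summary. Equivalence of two parameter points and generic local identifiability can then be decided in randomized polynomial time.

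**Keywords:** Identifiability; Exhaustive summary; Reaction–diffusion model; Minimal realization; Parameter redundancy

## 1. Introduction

A mechanistic model is often fitted for the sake of its parameters, which stand for rates and diffusivities that cannot be measured directly. The fitted values are meaningful only if different parameters produce different data. This property is called *structural identifiability* [2]. The usual way to examine it is to replace the input–output behavior by an *exhaustive summary* [3], after which the question is one of algebra.

For *ordinary differential equation* (*ODE*) models, summaries come from transfer functions [2], Taylor series [4] or generating series [3]. Equivalent minimal models differ by a linear change of state if they are linear [5], and by a possibly nonlinear diffeomorphism otherwise [6,7]. Ran and Hu [1] based their treatment of time-variant learning machines on exhaustive summaries. They left open how to obtain summaries for *partial differential equation* (*PDE*) models, and how to reparameterize a redundant model. Three difficulties arise for PDE models:

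(a) *Hidden species.* Browning et al. [9] treat models that are linear in the unobserved quantities, and Salmaniw and Browning [11] treat fully observed models. In a reaction network, however, hidden species also react with each other.

(b) *Initial and boundary conditions.* Byrne et al. [10] determine the identifiable functions of a rational PDE model for generic solutions. For specified initial and boundary conditions their test is sufficient only. Boreale [12] decides identities for formal initial value problems, which have no boundary.

(c) *Cost.* The general algorithms use differential elimination, for which no polynomial bound is known. For ODE models, local identifiability can be tested in randomized polynomial time [8].

We remove all three difficulties for analytic, input-affine reaction–diffusion models that are driven from rest, in dimension $d\ge2$, with every species diffusing. The response of a nonlinear model is a sum over trees of interactions. In an ODE model different trees can cancel each other, and nonlinear changes of state exploit these cancellations. We show that diffusion prevents them, so that each tree can be read from the data separately. For this class of models our contributions are as follows:

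(1) We give a necessary and sufficient condition for equivalence. It does not depend on the domain, the duration of the experiment, or the open sets where the input acts and the output is read (Theorem 1).

(2) We show that equivalent models with minimal linearizations differ by a linear filter in time (Theorem 2). For minimal models with a common diffusivity they differ by a constant matrix (Theorem 3), which gives an identifiable reparameterization.

(3) For rational kinetics and outputs, we compress the criterion into one arithmetic circuit of polynomial size. This yields a finite exhaustive summary, and randomized polynomial-time tests for equivalence and for generic local identifiability (Theorem 4).

To our knowledge, no complete criterion was previously available for a general class of nonlinear initial–boundary value problems with hidden species. The works [9–12] allow other equations and other initial data, so our results do not contain theirs.

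Section 2 fixes the setting. Section 3 proves the general criterion, and Section 4 specializes it to minimal models. Section 5 constructs the summary and tests parameter redundancy. Section 6 lists what remains open.

## 2. Models and definitions

A *model* $\mathscr M=(D,f,h)$ with $n$ species is the system

$$\partial_tu=D\Delta u+f(u,a),\qquad u(0,\cdot)=0,\qquad y=h(u).\tag{1}$$

Here $u(t,x)\in\mathbb R^n$ is the deviation from a homogeneous equilibrium, $a(t,x)\in\mathbb R^p$ is the input and $y(t,x)\in\mathbb R^q$ is the output. The matrix $D$ is diagonal with positive entries. The maps $f$ and $h$ are real analytic near the origin and vanish there, and $f$ is affine in $a$. The region $\Omega$ is a flat $d$-dimensional torus or a bounded connected smooth domain in $\mathbb R^d$. In the latter case all species satisfy the homogeneous Neumann condition, or all satisfy the homogeneous Dirichlet condition.

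Put $A=\partial_uf(0,0)$, $B=\partial_af(0,0)$, $C=\partial_uh(0)$ and $g(u,a)=f(u,a)-Au$. Let $g_r$ and $h_r$ be the $r$th derivatives of $g$ and $h$ at the origin. They are symmetric multilinear maps on $\mathbb R^n\oplus\mathbb R^p$ and $\mathbb R^n$, respectively. Note that $g_1$ vanishes on states, and that $g_r$ vanishes whenever two of its arguments are inputs.

Let $X$ be the algebra $C(\overline\Omega)$, or $C_0(\Omega)$ in the Dirichlet case, complexified when necessary. We use three standard facts [23–25].

- **(H1)** $\Delta$ generates an analytic semigroup of contractions on $X$, and its domain contains $C_c^\infty(\Omega)$.
- **(H2)** For $\operatorname{Re}\mu>0$, the operator $G_\mu=(\mu-\Delta)^{-1}$ has a symmetric integral kernel with $\sup_x\int|G_\mu(x,x')|\,dx'\le1/\operatorname{Re}\mu$.
- **(H3)** $G_\mu w$ is real analytic on every open subset of $\Omega$ on which $w$ is real analytic.

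Thus $L=D\Delta+A$ generates an analytic semigroup on $X^n$ with $\|e^{tL}\|\le e^{\|A\|t}$, where $\|A\|$ is the maximum absolute row sum. Put $\gamma=\|A\|+1$. We read (1) as

$$u=\mathcal G\,g(u,a),\qquad \mathcal Gw(t)=\int_0^te^{(t-\tau)L}w(\tau)\,d\tau.\tag{2}$$

By the implicit function theorem, $u$ and $y$ are analytic functions of $a$ near $0$ in $C([0,T];X^p)$.

**Definition 1.** An *experiment* consists of $\Omega$, two nonempty open sets $\omega,\omega'\subset\Omega$, and a time $T>0$. Two models with the same $p$ and $q$ are *equivalent* in it, written $\mathscr M\sim\mathscr M'$, if the following holds. For every smooth $a$ with compact support in $[0,T]\times\omega$ and every sufficiently small $\varepsilon$, their outputs for the input $\varepsilon a$ agree on $(0,T)\times\omega'$. A model is *silent* if these outputs vanish there.

The *difference* of two models runs both on the same input and has output $h(u)-h'(u')$. It has $n+n'$ species, and it is silent exactly when $\mathscr M\sim\mathscr M'$.

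**Definition 2** (cf. [1,3]). Let $\mathscr M(\theta)$, $\theta\in\Theta\subset\mathbb R^k$, be a family of models. A map $\Phi$ on $\Theta$ is an *exhaustive summary* if

$$\mathscr M(\theta)\sim\mathscr M(\theta')\iff\Phi(\theta)=\Phi(\theta')\qquad\text{for all }\theta,\theta'\in\Theta.$$

A function of $\theta$ is *globally identifiable* if it takes equal values at equivalent points. It is *locally identifiable* at $\theta_0$ if this holds within a neighborhood of $\theta_0$.

A family of nonempty sets is *nested* if any two members are disjoint or one contains the other. Its *roots* are its maximal members. The *children* of a member $S$ are the maximal members properly contained in $S$. We say that $S$ *owns* those of its elements that lie in no child.

A *forest* on $[m]=\{1,\dots,m\}$ is a nested family $F$ with union $[m]$ in which every member owns at most one element. Its *height* is the largest number of members in a chain. A *tree* is a forest with one root.

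Given inputs $a_1,\dots,a_m$ and linear operators $\mathcal R_S$ for $S\in F$, define recursively

$$V_S=\begin{cases}\mathcal R_S\,g_r(V_{S_1},\dots,V_{S_r})&\text{if $S$ owns nothing},\\ \mathcal R_S\,g_{r+1}(V_{S_1},\dots,V_{S_r},a_i)&\text{if $S$ owns $i$},\end{cases}\tag{3}$$

where $S_1,\dots,S_r$ are the children of $S$. The *value* of $F$ is $h_r(V_{S_1},\dots,V_{S_r})$, where now $S_1,\dots,S_r$ are the roots.

**Definition 3.** Let $s_1,\dots,s_m$ and $\kappa_S$, $S\in F$, be independent variables, and put $s_S=\sum_{i\in S}s_i$. The *forest transfer function* $W_F$ is the value of $F$ for constant inputs $a_i=b_i\in\mathbb R^p$ and

$$\mathcal R_S=R(s_S,\kappa_S),\qquad R(s,\kappa)=(sI+\kappa D-A)^{-1}.\tag{4}$$

Identities between these rational functions are understood to hold for all $b_1,\dots,b_m$.

**Remark.** For $m=1$ we recover the transfer function $C(sI+\kappa D-A)^{-1}B$ of the linearized model. The temporal frequencies $s_S$ add along the forest, whereas the spatial frequencies $\kappa_S$ are unrelated to each other.

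Table 1 places the present method among the existing ones.

**Table 1.** Methods for obtaining summaries.

| Model | Setting | Method |
|---|---|---|
| Linear ODE | Driven from rest | Transfer function, linear similarity [2,5] |
| Nonlinear ODE | Given initial state | Series, nonlinear similarity [3,4,7] |
| PDE linear in hidden species | General initial state | Gaussian elimination [9] |
| Rational PDE | Generic solution | Differential elimination [10] |
| Model (1), $d\ge2$ | Driven from rest | Forest transfer functions |

## 3. Identifiability criterion for general models

Differentiating a solution several times with respect to its sources is a standard tool in nonlinear inverse problems [13]. It has been used to recover reaction terms from boundary data [14,15], including those of a two-species system from data attached to one species [16]. Probing by growing exponentials is standard for Volterra series [17]. We use both ideas. Since an arbitrary model with hidden species need not be determined by the data, our aim is to find exactly what is determined.

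Let $y_F$ be the value of $F$ when every $\mathcal R_S$ equals $\mathcal G$. Apply the chain rule to (2) with the input $\sum_i\varepsilon_ia_i$. It gives

$$y^{(m)}(a_1,\dots,a_m):=\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_m}y\big|_{\varepsilon=0}=\sum_Fy_F,$$

where the sum runs over all forests on $[m]$.

Fix real numbers $s_i>\gamma$ and vectors $b_i$. For $\varphi_i\in X$, let $\hat y_F$ be the value of $F$ for $a_i=b_i\varphi_i$ and $\mathcal R_S=(s_S-L)^{-1}$. Put $\hat y(\varphi_1,\dots,\varphi_m)=\sum_F\hat y_F$.

For $s>\gamma$, every eigenvalue $\mu$ of $D^{-1}(sI-A)$ has positive real part, by Gershgorin's theorem. The Jordan form of this matrix gives

$$R(s,\kappa)=\sum_{\mu,\,j\ge1}Z_{\mu,j}(\kappa+\mu)^{-j},\qquad(s-L)^{-1}=\sum_{\mu,\,j\ge1}Z_{\mu,j}G_\mu^j,$$

with the same matrices $Z_{\mu,j}$ in both sums. A *marking* $\nu$ of a nested family assigns to each member $S$ a pair $(\mu_S,j_S)$, with $\mu_S\in\mathbb C\setminus\{0\}$ and $j_S\ge1$. By multilinearity there are finite expansions over markings of $F$,

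$$W_F=\sum_\nu w_\nu\prod_{S\in F}(\kappa_S+\mu_S)^{-j_S},\qquad\hat y_F=\sum_\nu w_\nu\,J_\nu(\varphi_1,\dots,\varphi_m),\tag{5}$$

with the same coefficients $w_\nu\in\mathbb C^q$. Here $J_\nu$ is the scalar value of $F$ for $\mathcal R_S=G_{\mu_S}^{j_S}$ and $a_i=\varphi_i$, with plain products in place of $g_r$ and $h_r$.

**Lemma 1.** *Let $d\ge1$.*

*(i) If the model is silent, then $\hat y=0$ on $\omega'$ for all $m$, $b_i$, $s_i>\gamma$ and $\varphi_i\in C_c^\infty(\omega)$.*

*(ii) If $\hat y=0$ on $\Omega$ for all $m$, $b_i$, $s_i>\gamma$ and $\varphi_i\in X$, then $y=0$ for every sufficiently small $a\in C([0,T];X^p)$.*

**Proof.** (i) Take $a_i=e^{s_it}b_i\varphi_i$. By polarization, $y^{(m)}=0$ on $(0,T)\times\omega'$. Each $y_F$ is defined for all $t\ge0$. The formula

$$\mathcal Gw(t)=t\int_0^1e^{t(1-\tau)L}w(t\tau)\,d\tau$$

shows that $\mathcal G$ preserves the functions that are holomorphic in a narrow sector around the positive axis and bounded on its bounded subsets. Hence $y^{(m)}$ is analytic for $t>0$, and it vanishes on $(0,\infty)\times\omega'$.

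Suppose that $s>\gamma$ and that $e^{-st}w(t)$ is bounded and tends to $\hat w$ as $t\to\infty$. By dominated convergence, $e^{-st}\mathcal Gw(t)$ is bounded and tends to $(s-L)^{-1}\hat w$. Induction along (3) gives $e^{-s_{[m]}t}y_F(t)\to\hat y_F$, which proves (i).

(ii) Let $\mathcal E$ consist of the continuous $w:(-\infty,T]\to X$ with $e^{-\gamma t}w(t)\to0$ as $t\to-\infty$. Give it the norm $\sup_te^{-\gamma t}\|w(t)\|$. Multiplication is bounded on $\mathcal E$, and so is $\mathcal G$ on $\mathcal E^n$ when its lower limit is moved to $-\infty$. Thus $y^{(m)}$ becomes a bounded multilinear map on $\mathcal E^p$.

On the inputs $e^{s_it}b_i\varphi_i$ it equals $e^{s_{[m]}t}\hat y=0$. These inputs span a dense subspace, by the Weierstrass theorem in the variable $e^t$. So $y^{(m)}$ vanishes on $\mathcal E^p$. In particular it vanishes for continuous inputs on $[0,T]$ with $a_i(0)=0$.

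For general $a_i$, multiply by $\min(1,t/\eta)$ and let $\eta\to0$. Each input enters under a time integral, so $y^{(m)}$ converges. All derivatives of the analytic map $a\mapsto y$ therefore vanish at $0$. □

**Lemma 2.** *Let $d\ge2$. If $\hat y=0$ on $\omega'$ for all $\varphi_i\in C_c^\infty(\omega)$, then $\hat y=0$ on $\Omega$ for all $\varphi_i\in X$.*

**Proof.** Put $I(\varphi_0,\dots,\varphi_m)=\int_\Omega\varphi_0\,\hat y$. Each term $\int\varphi_0J_\nu$ is an integral with one variable for each vertex of a finite tree graph and one kernel $G_\mu$ for each edge. The function $\varphi_0$ sits at the output vertex, and $\varphi_i$ sits at the vertex of the member that owns $i$. These $m+1$ vertices are distinct. By (H2) and Fubini's theorem,

$$I=\int\mathcal K(x_0,\dots,x_m)\prod_i\varphi_i(x_i)\,dx_i,\qquad\mathcal K\in L^1(\Omega^{m+1}).$$

We may also integrate last over the vertex of $\varphi_i$. This gives $I=\int\varphi_iI_i$, where $I_i$ is built from the other $\varphi_j$ by sums, products and the operators $G_\mu$. By (H3), $I_i$ is analytic off their supports.

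Call pairwise disjoint closed balls $\beta_0,\dots,\beta_m\subset\Omega$ *null* if $I=0$ whenever each $\varphi_i$ is smooth and supported in the interior of $\beta_i$. By hypothesis there is a null tuple with $\beta_0\subset\omega'$ and the other balls in $\omega$.

For a null tuple, $I_i$ vanishes on $\beta_i$. It is analytic on $\Omega\setminus\bigcup_{j\ne i}\beta_j$, which is connected because $d\ge2$. Hence $\beta_i$ can be replaced by any closed ball disjoint from the others, and the tuple stays null.

Let $x_0,\dots,x_m$ be distinct points. Shrink the original balls so that they avoid these points, and then replace them one at a time by small balls around the $x_i$. It follows that $\mathcal K=0$ almost everywhere near $(x_0,\dots,x_m)$. The diagonals have measure zero, so $\mathcal K=0$. □

For $\xi_1,\dots,\xi_m\in\mathbb C^d$ write $\xi_S=\sum_{i\in S}\xi_i$, and let $\xi^2=\xi\cdot\xi$ denote the bilinear square. For a marked nested family put

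$$e_\nu(\xi)=\prod_{S}(\xi_S^2+\mu_S)^{-j_S}.$$

**Lemma 3.** *If $\hat y=0$ for all $\varphi_i\in X$, then $\sum_F\sum_\nu w_\nu e_\nu=0$ as a rational function of $\xi$.*

**Proof.** Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on a small ball $\beta$ (on a torus, supported in one chart). Let $\xi\in\mathbb R^d\setminus\{0\}$ and $\lambda\to\infty$. Call a family $w_\lambda$ a *wave* with direction $\xi$ and amplitude $v(\lambda)$ if, for every $l$,

$$w_\lambda=e^{\mathrm i\lambda\xi\cdot x}\psi_\lambda+O(\lambda^{-l})\quad\text{in the supremum norm}.$$

Here $\psi_\lambda$ may depend on $l$. It must be smooth, supported in $\operatorname{supp}\chi$, bounded with all its derivatives uniformly in $\lambda$, and equal to the constant $v(\lambda)$ on $\beta$.

A multilinear map acts on waves by adding their directions and acting on their amplitudes. We claim that $(s-L)^{-1}$ multiplies the amplitude by $R_\lambda=R(s,\lambda^2\xi^2)$, which is $O(\lambda^{-2})$. Put $Q=D(2\mathrm i\lambda\,\xi\cdot\nabla+\Delta)R_\lambda$. Direct calculation gives

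$$(s-L)\Big(e^{\mathrm i\lambda\xi\cdot x}R_\lambda\sum_{j<l}Q^j\psi_\lambda\Big)=e^{\mathrm i\lambda\xi\cdot x}(\psi_\lambda-Q^l\psi_\lambda).$$

We have $Q^l\psi_\lambda=O(\lambda^{-l})$, and $Q^j\psi_\lambda=0$ on $\beta$ for $j\ge1$. Since $(s-L)^{-1}$ is bounded, the claim follows.

Now take real $\xi_i$ with all $\xi_S\ne0$, and put $\varphi_i=\chi e^{\mathrm i\lambda\xi_i\cdot x}$. By (3) and (5), $\hat y$ is a wave with amplitude $\sum w_\nu e_\nu(\lambda\xi)$. As $\hat y=0$, this rational function of $\lambda$ is $O(\lambda^{-l})$ for every $l$, so it is zero. Setting $\lambda=1$ proves the identity on an open set of real $\xi$, and hence everywhere. □

The next lemma shows that different forests cannot cancel. The idea of separating trees by their poles is borrowed from the theory of scattering amplitudes [18].

**Lemma 4.** *Let $d\ge2$ and let $\Lambda$ be a finite set. The functions $e_\nu$, where $\nu$ ranges over all marked nested families of subsets of $\Lambda$, are linearly independent on $(\mathbb C^d)^\Lambda$.*

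**Proof.** By restriction we may take $d=2$. We use induction on $|\Lambda|$, the empty set being trivial. Suppose that $\sum c_\nu e_\nu=0$ is a nonempty finite sum with all $c_\nu\ne0$.

Fix an element $1\in\Lambda$. In each family the members containing $1$ form a chain, which we call its *spine*. If all spines are empty, the induction hypothesis applies directly. Otherwise choose a longest spine $S_1\supsetneq\dots\supsetneq S_l$ that occurs. Choose numbers $\mu_1,\dots,\mu_l$ that occur on it. Among the orders occurring with these data, choose $(j_1,\dots,j_l)$ maximal in the componentwise order.

The vectors $\xi_{S_1},\dots,\xi_{S_l}$ can be completed to a linear system of vector coordinates. Therefore

$$Y=\{\xi:\ \xi_{S_i}^2+\mu_i=0,\ 1\le i\le l\}$$

is a product of $l$ smooth irreducible conics and an affine space.

If a nonempty set $S$ is not one of the $S_i$, then $\xi_S^2$ is nonconstant on $Y$. This is clear if $\xi_S$ involves one of the free coordinates. Otherwise $\xi_S$ involves at least two of the $\xi_{S_i}$. Fix all but one of them so that $\xi_S=c\,\xi_{S_i}+v$ with $c\ne0$ and $v\ne0$. Then $\xi_S^2=\text{const}+2c\,v\cdot\xi_{S_i}$, which is nonconstant on a conic.

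Near a general point of $Y$, the only denominators that vanish are thus the functions $x_i=\xi_{S_i}^2+\mu_i$. They form part of a local coordinate system. Take the coefficient of $\prod x_i^{-j_i}$ in the Laurent expansion of the relation. By the two maximal choices, only the terms with exactly the chosen marked spine contribute. Hence

$${\sum}'c_\nu\,e_{\nu'}=0\quad\text{on }Y,\tag{6}$$

where the sum runs over those terms and $\nu'$ is $\nu$ with its spine deleted.

By nestedness, each member of $\nu'$ lies in one of the blocks

$$\Lambda\setminus S_1,\qquad S_i\setminus S_{i+1}\ \ (1\le i<l),\qquad S_l\setminus\{1\}.$$

So $e_{\nu'}$ does not involve $\xi_1$. It is also unchanged when the vectors of any one block are rotated by an element of $SO_2(\mathbb C)$.

Take general vectors $\xi_j$, $j\ne1$. Choose $\xi_1$ so that $\xi_{S_l}^2=-\mu_l$. Then, for $i=l-1,\dots,1$, rotate the block $S_i\setminus S_{i+1}$ so that $\xi_{S_i}^2=-\mu_i$. This is possible because the inner product of two vectors with nonzero squares takes every complex value as one of them rotates. We have reached a point of $Y$ without changing any $e_{\nu'}$.

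Thus (6) holds identically on $(\mathbb C^2)^{\Lambda\setminus\{1\}}$. The families $\nu'$ in it are distinct, which contradicts the induction hypothesis. □

It remains to bound the height. We adapt the subspace argument for weighted tree automata [19,20]. Automata whose weights depend on an additive quantity, namely tree size, appear in [22]. Put

$$M(\sigma)=D^{-1}(A-\sigma I),\qquad E_j(\sigma)=M(\sigma)^jD^{-1},$$

so that $R(\sigma,\kappa)=\sum_{j\ge0}E_j(\sigma)\kappa^{-j-1}$.

A *labelled* forest carries integers $j_S\ge0$. It is evaluated with $\mathcal R_S=E_{j_S}(s_S)$ and $a_i=b_i$. Its value is a polynomial in $s_1,\dots,s_m$, equal to the coefficient of $\prod\kappa_S^{-j_S-1}$ in $W_F$. So $W_F=0$ if and only if all labellings of $F$ have value zero. By the Cayley–Hamilton theorem, labels less than $n$ suffice.

Let $K=\mathbb R(\sigma)$. For a subspace $U\subset K^n$, consider the rows $c\in K^{1\times n}$ such that

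$$c(\sigma)E_j(\sigma)\,g_r\big(v_1(\sigma_1),\dots,v_r(\sigma_r)\big)=0,\qquad\sigma=\sigma_1+\dots+\sigma_r,\tag{7}$$

for all $j\ge0$, $r\ge1$ and $v_i\in U\oplus K^p$. They form a $K$-subspace. Let $\Gamma(U)\subset K^n$ be its annihilator. Put $U_0=0$ and $U_{l+1}=\Gamma(U_l)$. Since $\Gamma$ is monotone, the $U_l$ increase, and $U_l=U_n$ for all $l\ge n$.

**Lemma 5.** *$W_F=0$ for all forests of height at most $l$ if and only if*

$$h_r\big(v_1(\sigma_1),\dots,v_r(\sigma_r)\big)=0\quad\text{for all }r\ge1\text{ and }v_i\in U_l.\tag{8}$$

**Proof.** Write the root vector $V_{[m]}$ of a labelled tree in the variables $\sigma=s_{[m]},s_2,\dots,s_m$. Its coefficients with respect to $s_2,\dots,s_m$ lie in $K^n$. We claim that these coefficients, for all labelled trees of height at most $l$, span $U_l$.

The claim is trivial for $l=0$. A labelled tree of height at most $l+1$ is formed from a root label, arbitrary labelled trees of height at most $l$ on disjoint sets of variables, and possibly one input. Expand each subtree in its own variables as above.

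It follows that a row $c$ annihilates the coefficients of all such trees if and only if (7) holds whenever each $v_i$ is a coefficient of a lower tree or a constant input. The choices that correspond to no tree, namely a single state or at least two inputs, give zero automatically. By multilinearity and induction, this condition is (7) for $U=U_l$. The claim follows.

The same expansion, applied to the roots of a forest, gives (8). □

**Theorem 1.** *(Criterion for equivalence.) Let $\mathscr M$ and $\mathscr M'$ be models of the form (1), with $n$ and $n'$ species. The following are equivalent.*

*(a) $\mathscr M\sim\mathscr M'$ in some experiment of dimension $d\ge2$.*

*(b) $W_F=W'_F$ for every forest $F$.*

*(c) $W_F=W'_F$ for every forest $F$ of height at most $n+n'$.*

*(d) For every $\Omega$ of any dimension and every $T$, the two outputs agree on $[0,T]\times\Omega$ for all sufficiently small inputs in $C([0,T];X^p)$.*

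**Proof.** We work with the difference model, whose forest transfer functions are $W_F-W'_F$. Its spaces $U_l$ are constant for $l\ge n+n'$, so Lemma 5 shows that (b) and (c) are equivalent.

(1) For sufficiency. Assume (b). Partial fractions in the independent variables $\kappa_S$ are unique, so every $w_\nu$ in (5) vanishes. Thus $\hat y=0$, and Lemma 1(ii) gives (d). Clearly (d) implies (a).

(2) For necessity. Assume (a), and fix $m$, $b_i$ and $s_i>\gamma$. Lemmas 1(i), 2 and 3 give $\sum_F\sum_\nu w_\nu e_\nu=0$. By Lemma 4 every $w_\nu$ vanishes. Hence $W_F-W'_F=0$ for all $s_i>\gamma$, and therefore identically. □

From now on $d\ge2$, and $\sim$ needs no reference to the experiment. For the structural question, a brief experiment on two small distant patches of a planar region is as informative as complete access to a three-dimensional one. The following example shows that the restriction on $d$ is necessary.

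**Example 1.** Let $P_j=s+j\kappa$, the symbol of $\partial_t-j\Delta$, and let $P=P_1P_2P_3$. Then

$$\frac\kappa P=\frac1{P_1P_3}-\frac1{P_2P_3},\qquad\frac{2\kappa^2}P=\frac1{P_1}-\frac2{P_2}+\frac1{P_3}.$$

So $1/P$, $\kappa/P$ and $\kappa^2/P$ are transfer functions of linear models. Pass the input through such filters, multiply the results in pairs, and filter again. In this way we obtain a quadratic model whose only nonzero $W_F$ belongs to $F=\{\{1\},\{2\},\{1,2\}\}$ and equals

$$\frac{\kappa_1^2+\kappa_2^2+\kappa_{12}^2-2\kappa_1\kappa_2-2\kappa_1\kappa_{12}-2\kappa_2\kappa_{12}}{P(s_1,\kappa_1)\,P(s_2,\kappa_2)\,P(s_{12},\kappa_{12})}.$$

By Theorem 1 this model is not silent when $d\ge2$. On a circle, two Fourier modes give $\kappa_1=\xi_1^2$, $\kappa_2=\xi_2^2$ and $\kappa_{12}=(\xi_1+\xi_2)^2$, and the numerator vanishes. Trigonometric polynomials are dense in $X$, so Lemma 1(ii) shows that the model is silent on the circle.

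## 4. Identifiability criterion for minimal models

For nonlinear ODE models, the similarity method requires solving partial differential equations for an unknown diffeomorphism [7]. Here the transformation turns out to be linear.

Call a model *linearly minimal* if the triple $(M(\sigma),D^{-1}B,C)$ is controllable and observable over $K$. It suffices that the usual rank conditions hold at one real $\sigma$.

**Theorem 2.** *Two linearly minimal models are equivalent if and only if $n=n'$ and there is $N\in GL_n(K)$ such that $NM=M'N$ and, for all $r\ge1$ and all constant vectors $v_i$,*

$$\begin{aligned}N(\sigma_1+\dots+\sigma_r)\,D^{-1}g_r(v_1,\dots,v_r)&=D'^{-1}g'_r\big(N(\sigma_1)v_1,\dots,N(\sigma_r)v_r\big),\\ h_r(v_1,\dots,v_r)&=h'_r\big(N(\sigma_1)v_1,\dots,N(\sigma_r)v_r\big).\end{aligned}\tag{9}$$

*Here $N$ acts as the identity on inputs.*

**Proof.** We use $\Gamma$ and $U_l$ of the difference model.

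(1) For sufficiency. The graph $U$ of $N$ is the annihilator of the rows of $(N,-I)$. By $NM=M'N$ and the first line of (9), these rows satisfy (7). Thus $\Gamma(U)\subset U$, and every $U_l$ lies in $U$. The second line of (9) then gives (8).

(2) For necessity. Let $U=U_{n+n'}$, so that $\Gamma(U)=U$. By (7), $U$ is invariant under $M\oplus M'$ and contains the vectors $(D^{-1}Bb,D'^{-1}B'b)$. Controllability implies that $U$ projects onto both summands.

By Theorem 1 and (8), $U$ lies in the kernel of $(C,-C')$. Observability then implies that $U$ meets each summand only in zero. So $U$ is the graph of an invertible $N$ with $NM=M'N$. Condition (7) for the rows of $(N,-I)$ with $j=0$, together with (8), is (9). □

**Corollary 1.** *If two linearly minimal models have the same $D,A,B,C$ and are equivalent, then $f=f'$ and $h=h'$ near the origin.*

**Proof.** The matrix $N$ commutes with $M$ and fixes $D^{-1}B$. By controllability $N=I$. □

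**Example 2.** Consider a generalized constraint model in the sense of [1], with a known linear part and an unknown analytic submodel $\psi(u)=O(|u|^2)$:

$$\begin{aligned}\partial_tu_1&=\delta_1\Delta u_1-u_1+\psi_1(u)+a,\\ \partial_tu_2&=\delta_2\Delta u_2+u_1-u_2+\psi_2(u),\qquad y=u_2.\end{aligned}$$

Without diffusion, any substitution $u_1\mapsto u_1+\phi(u_2)$ with $0\ne\phi=O(u_2^2)$ preserves the form of the model and its output, but changes $\psi$. With known $\delta_1,\delta_2>0$ the model is linearly minimal. By Corollary 1, both functions $\psi_1$ and $\psi_2$ are then determined.

For a common diffusivity, no condition on the linearization is needed. Call a model with $n\ge1$ *minimal* if the following two conditions hold, where all relations are understood near the origin.

- No proper subspace $\mathcal V\subset\mathbb R^n$ satisfies $f(\mathcal V,\mathbb R^p)\subset\mathcal V$.
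- No nonzero subspace $\mathcal N$ satisfies $f(u+v,a)-f(u,a)\in\mathcal N$ and $h(u+v)=h(u)$ for all $u$, $a$ and all $v\in\mathcal N$.

If $D=\delta I$, restricting to $\mathcal V$ or passing to the quotient by $\mathcal N$ gives a smaller equivalent model. So every such model that is not silent reduces to a minimal one. The next theorem is the counterpart of Kalman's theorem [5].

**Theorem 3.** *(Linear similarity.) Two minimal models with $D=\delta I$ and $D'=\delta'I$ are equivalent if and only if $\delta=\delta'$ and there is a constant invertible matrix $N$ with*

$$Nf(u,a)=f'(Nu,a),\qquad h(u)=h'(Nu).\tag{10}$$

**Proof.** (1) For sufficiency, put $u'=Nu$.

(2) For necessity, first consider any model with $D=\delta I$. Then $W_F$ depends only on the independent variables $s_S+\delta\kappa_S$. Expanding at infinity in these variables replaces each $R$ by a power of $A$.

The resulting root vectors span the smallest $A$-invariant subspace $U\subset\mathbb R^n$ that contains all values of the $g_r$ on $U\oplus\mathbb R^p$. By polarization, $U$ is also the smallest subspace with $f(U,\mathbb R^p)\subset U$. By Theorem 1, the model is silent if and only if $h$ vanishes on $U$. In particular a minimal model is not silent.

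For our two models, therefore, some $W_F=W'_F$ is nonzero. As a function of one variable $\kappa_S$ over $\mathbb C(s)$ and the other variables, it vanishes at infinity and so has a pole. This pole equals both $(\lambda-s_S)/\delta$ and $(\lambda'-s_S)/\delta'$ for some eigenvalues $\lambda$ of $A$ and $\lambda'$ of $A'$. Hence $\delta=\delta'$.

Now let $U\subset\mathbb R^n\oplus\mathbb R^{n'}$ be the above subspace for the difference model. Its projections are invariant under $f$ and $f'$, so they are onto. Let $\mathcal N'=\{v:(0,v)\in U\}$. Given small $u'$, choose small $u$ with $(u,u')\in U$. For small $v\in\mathcal N'$ the point $(u,u'+v)$ is also in $U$. Comparing the two points gives

$$f'(u'+v,a)-f'(u',a)\in\mathcal N',\qquad h'(u'+v)=h(u)=h'(u').$$

Thus $\mathcal N'=0$, and the same holds for the other summand. So $U$ is the graph of an invertible matrix $N$, and (10) follows. □

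**Corollary 2.** *(Reparameterization.) Let $\mathscr M(\theta)$ be minimal models with $D=\delta(\theta)I$. Choose $n$ expressions, built from constant inputs by applying $A$ and the $g_r$, that form a basis at $\theta_0$. On the set where they remain a basis, let $\mathscr M^c(\theta)$ be the model written in this basis. Then $\mathscr M^c(\theta)\sim\mathscr M(\theta)$, and*

$$\mathscr M(\theta)\sim\mathscr M(\theta')\iff\mathscr M^c(\theta)=\mathscr M^c(\theta').$$

**Proof.** Such expressions exist by minimality. The matrix $N$ in (10) carries each expression at $\theta$ to the same expression at $\theta'$. In the new bases it is the identity. □

The coefficients of $\mathscr M^c$ are thus globally identifiable parameters of an equivalent reaction–diffusion model.

**Example 3.** Theorem 3 fails for unequal diffusivities. With $P_j=\partial_t-j\Delta$ and $y=u_4$, consider

$$\begin{aligned}\mathscr M:\quad&P_1u_1=a,&&P_2u_2=u_1,&&P_3u_3=2u_1u_2,&&P_4u_4=u_3+4u_2^2,\\ \mathscr M':\quad&P_2u_1=a,&&P_1u_2=u_1,&&P_4u_3=4u_1u_2,&&P_3u_4=u_3+3u_2^2.\end{aligned}$$

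Both models are minimal, and only the forest $\{\{1\},\{2\},\{1,2\}\}$ contributes. The two transfer functions have the same denominator. Their numerators are

$$2(s_1+2\kappa_1+s_2+2\kappa_2)+8(s_{12}+3\kappa_{12})\quad\text{and}\quad4(s_1+\kappa_1+s_2+\kappa_2)+6(s_{12}+4\kappa_{12}).$$

These agree because $s_{12}=s_1+s_2$, so $\mathscr M\sim\mathscr M'$. No constant matrix satisfies $ND=D'N$ and $NB=B'$, since $DB=B$ while $D'B'=2B'$.

## 5. Exhaustive summary and parameter redundancy

For polynomial $f$ and $h$, Theorem 1(c) already gives a finite exhaustive summary, but its forests can be exponentially large. We now combine all of them into one small circuit.

Let $\Theta\subset\mathbb R^k$ be open. Suppose that $D$, $f$ and $h$ are computed from $(u,a,\theta)$ by an arithmetic circuit over $\mathbb Q$, and that no divisor vanishes at $(0,0,\theta)$ for $\theta\in\Theta$. This covers mass-action and Michaelis–Menten kinetics.

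Put $\rho=2n$ and $\mathcal A=\mathbb R[t]/(t^{\rho^2})$. Let $\partial$ act on $\mathcal A$ by differentiating the representative of degree less than $\rho^2$. Starting from $x_{0,\alpha}=0$, define $x_{l,\alpha}\in\mathcal A^n$ for $1\le l\le\rho$ and $1\le\alpha\le\rho^3$ by

$$x_{l,\alpha}=\sum_{j<\rho}\zeta_{l,\alpha,j}\,E_j(\partial)\,g\Big(\sum_\beta\eta_{l,\alpha,\beta}\,x_{l-1,\beta},\ b_{l,\alpha}\Big),\tag{11}$$

and put

$$\Psi(\theta,z)=c\cdot h\Big(\sum_\beta\eta_\beta\,x_{\rho,\beta}(0)\Big).\tag{12}$$

The vector $z$ collects the auxiliary variables: the scalars $\zeta$ and $\eta$, the coefficients of $b_{l,\alpha}\in\mathcal A^p$, and $c\in\mathbb R^q$. The function $\Psi$ is rational, and it is regular at $z=0$ for every $\theta\in\Theta$. A circuit for it can be written down in polynomial time.

Part (2) of the next theorem uses the dimension count behind Sontag's bound on the number of experiments [26]. Part (3) is the counterpart of Sedoglavic's test [8].

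**Theorem 4.** *Let $d\ge2$, and let $\mathscr M(\theta)$ be given by a circuit as above.*

*(1) For all $\theta,\theta'\in\Theta$, we have $\mathscr M(\theta)\sim\mathscr M(\theta')$ if and only if $\Psi(\theta,\cdot)=\Psi(\theta',\cdot)$. For rational points $\theta,\theta'$ this is decidable in randomized polynomial time. A computable finite list of Taylor coefficients of $\Psi(\theta,\cdot)$ at $z=0$ is an exhaustive summary.*

*(2) If $f$ and $h$ are polynomial in $u$, then for all $(z_1,\dots,z_{2k+1})$ outside a proper algebraic set,*

$$\Phi(\theta)=\big(\Psi(\theta,z_1),\dots,\Psi(\theta,z_{2k+1})\big)$$

*is an exhaustive summary on the whole of $\Theta$.*

*(3) Let $k_0$ be the symbolic rank of the matrix $\big(\partial\Psi(\theta,z_i)/\partial\theta_j\big)_{i,j\le k}$. Near every point outside a proper algebraic subset of $\Theta$, the equivalence classes are manifolds of dimension $k-k_0$. The parameter $\theta_j$ is generically locally identifiable if and only if deleting column $j$ lowers the symbolic rank. These ranks can be computed in randomized polynomial time.*

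**Proof.** (1) Running (11) and (12) on the difference model, which has $\rho$ species, gives $\Psi(\theta,z)-\Psi(\theta',z)$. So we must show that a model with $\rho$ species is silent exactly when its function $\Psi$ is zero.

By Theorem 1 and the Cayley–Hamilton theorem, silence means that all labelled forests with height at most $\rho$ and labels less than $\rho$ have value zero. Let such a value be $\sum_\alpha c_\alpha s^\alpha$. Evaluate the same forest with $\mathcal R_S=E_{j_S}(d/dt)$ and $a_i=b_i\psi_i(t)$. By the Leibniz rule the result is

$$\sum_\alpha c_\alpha\prod_i\psi_i^{(\alpha_i)}(t).$$

It vanishes at $t=0$ for all polynomials $\psi_i$ exactly when all $c_\alpha$ vanish. At most $\rho(\rho-1)<\rho^2$ derivatives are taken along any chain. The value at $t=0$ can therefore be computed in $\mathcal A$.

Let $\mathcal U_0=0$. Let $\mathcal U_l\subset\mathcal A^\rho$ be the real span of the vectors

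$$E_j(\partial)\,g_r(v_1,\dots,v_r),\qquad j<\rho,\quad r\ge1,\quad v_i\in\mathcal U_{l-1}\oplus\mathcal A^p.$$

By the previous paragraph, the model is silent if and only if $h$ vanishes near $0$ on $\{x(0):x\in\mathcal U_\rho\}$.

On any linear space, the values of an analytic map near $0$ span the same space as the values of its derivatives at $0$. Hence $x_{l,\alpha}\in\mathcal U_l$ for small $z$. So silence implies $\Psi=0$.

Conversely, suppose that the $x_{l-1,\beta}$ span $\mathcal U_{l-1}$. Then the values that $x_{l,\alpha}$ takes for small choices of its own variables span $\mathcal U_l$. Different $\alpha$ have different variables, and $\dim\mathcal U_l\le\rho^3$. By induction there is an arbitrarily small choice of variables for which the $x_{l,\alpha}$ span $\mathcal U_l$ at every level. Varying $c$ and the $\eta_\beta$ now shows that $\Psi=0$ implies silence.

Keep numerators and denominators separately throughout the circuit. The test then becomes polynomial identity testing, which takes randomized polynomial time [27]. The same procedure writes $\Psi$ as a quotient of polynomials in $z$ whose degrees are at most a computable number $e$, with denominator nonzero at $z=0$. Two such quotients are equal if their Taylor expansions agree through degree $2e$.

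(2) Now $\Psi$ is polynomial in $z\in\mathbb C^{e'}$, where $e'$ is the number of auxiliary variables. Consider the complex tuples $(\theta,\theta',z_1,\dots,z_{2k+1})$ for which $\Psi(\theta,\cdot)$ and $\Psi(\theta',\cdot)$ are defined and distinct, yet agree at every $z_i$. They form a constructible set of dimension at most

$$2k+(2k+1)(e'-1)<(2k+1)e'.$$

Its projection to the variables $z_i$ therefore lies in a proper algebraic set. Outside that set, part (1) shows that $\Phi$ is exhaustive.

(3) The rows of the matrix are copies of $\nabla_\theta\Psi$ in independent variables $z_i$. By symmetry, any $k_0$ such copies are independent and any $k_0+1$ are dependent.

For $\theta_0$ outside a proper algebraic set, choose small $z_1,\dots,z_{k_0}$ whose rows are independent at $\theta_0$. Near $\theta_0$, the common level sets of the functions $\Psi(\cdot,z_i)$ are connected manifolds of dimension $k-k_0$. For small $z$, the gradient of $\Psi(\cdot,z)$ lies in the span of the chosen rows, so $\Psi(\cdot,z)$ is constant on these manifolds. By part (1), they are the local equivalence classes.

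The coordinate $\theta_j$ is constant on them exactly when $d\theta_j$ lies in the row space. Generically this means that deleting column $j$ lowers the rank. Finally, each minor has a circuit of polynomial size. A maximal nonzero minor is found by adding one row and one column at a time, which takes polynomially many identity tests. □

Thus the model has exactly $k-k_0$ redundant parameters near a general point. The rank gives local information only. For instance, the summary in [1, Example 4] has full rank when $\theta_1\ne\theta_2$, but it is symmetric in $\theta_1$ and $\theta_2$. Global identifiability is injectivity of the finite summary. When $\Theta$ is semialgebraic over $\mathbb Q$, this is decidable by real quantifier elimination; we claim no polynomial bound for that step.

**Example 4.** The equivalence test cannot be made easier than polynomial identity testing, just as for weighted tree automata [21]. Identity testing is polynomial-time equivalent to deciding whether a circuit with operations $+,-,\times$ and the single input $1$ computes zero [28].

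Arrange such a circuit in layers, carrying $1$ and all earlier values forward. Each value is then a quadratic form in the previous layer, because $v=v\cdot1$ and $v\pm w=v\cdot1\pm w\cdot1$. Introduce one species for each gate, with diffusivity $1$ and this quadratic form as its reaction term. Give the initial gate the source $a$.

The species of a gate with value $v$ in layer $l$ equals $v\phi_l$, where $\phi_0=\mathcal Ga$ and $\phi_l=\mathcal G(\phi_{l-1}^2)$. Since $\mathcal G$ is injective, $\phi_l\ne0$ whenever $a\ne0$. With the last gate as output, the model is therefore silent exactly when the circuit computes zero.

## 6. Conclusion

We have determined what input–output data reveal about an analytic, input-affine reaction–diffusion model that is driven from rest, when all species diffuse and the dimension is at least two. The data determine the forest transfer functions and nothing else. For rational models this answers the question of Ran and Hu on exhaustive summaries within this class, and gives a randomized polynomial-time test for redundancy. For minimal models with a common diffusivity it also gives an identifiable reparameterization.

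Two directions remain open:

(1) The criterion fails in dimension one (Example 1), and the linear rigidity fails without diffusion (Example 2). A complete criterion for one-dimensional models, or for models with some immobile species, must account for cancellations between forests.

(2) Our proofs use inputs and observations on open sets and a start at equilibrium. Boundary actuation, point sensors and unknown initial states need other arguments. We also give no stability estimate for noisy data.
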